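# Trust Network Resolution by Pruning and Reachability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of a community database often hold conflicting beliefs, and they import beliefs from one another through *prioritized trust mappings*. When the mappings form cycles, there can be many stable outcomes. Gatterbauer and Suciu proved that, for positive beliefs, their Resolution Algorithm finds the possible beliefs of all users of a binary trust network in quadratic time.

This paper gives a simpler proof of that theorem, based on two short lemmas. A mapping that lies on no cycle makes its user's lower-priority mappings redundant. Once all such redundant mappings are gone, giving each user the *smallest value that reaches her* is stable, for any ordering of the values. The same lemmas handle non-binary networks without a reduction. They also yield all certain beliefs in linear time, provided that each user's mappings are sorted by priority and the values are numbered consecutively.

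## 1. INTRODUCTION

When a community maintains a shared database, few members have an opinion of their own on any given item. The others rely on colleagues, whom they rank by *trust mappings* [6]. Gatterbauer and Suciu [2] gave such networks a semantics: in a *stable solution*, every belief can be traced to an explicit belief along mappings that no better-ranked mapping contradicts. A value is *possible* for a user if she holds it in some stable solution. Their main theorem [2, Theorem 2.12] states that a quadratic-time algorithm computes all possible values.

The difficult part of their proof is to show that every reported value occurs in a stable solution of the *whole* network. They construct partial solutions on "free" sets of users and complete them with an inductive Forward Lemma. For users with more than two mappings, they need a separate reduction with five kinds of gadgets. We simplify the network instead, until stable solutions can be written down by a formula.

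EXAMPLE 1.1 (PRUNING). *Carol believes $u$ and Dave believes $v$. Alice trusts Carol first and Bob second. Bob trusts Alice first and Dave second. With arrows pointing toward the trusting user, and larger numbers for higher priority, the network is*

$$\text{Carol}\xrightarrow{\;2\;}\text{Alice}\;\underset{1}{\overset{2}{\rightleftarrows}}\;\text{Bob}\xleftarrow{\;1\;}\text{Dave}.$$

*Carol does not depend on Alice, so Alice never needs her second choice, and we delete it. Now Alice does not depend on Bob, so we delete his second choice too. Only $u$ still reaches Alice and Bob.*

*If Alice swaps her priorities, we obtain the oscillator of [2]. Both first choices lie on a cycle, and nothing is deleted. Both values reach Alice and Bob, and both are possible.*

In both cases, the possible values are those that still reach a user after the deletions. We show that this always holds. As in the theorem that we reprove, all beliefs are positive; we do not treat the constraints of [2, Sect. 3].

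After recalling the model and the theorem (Sect. 2), we make the following contributions:

- We prove the theorem from two elementary lemmas, without using partial solutions (Sect. 3).
- We obtain the quadratic bound for non-binary networks directly from the same lemmas (Sect. 4).
- We compute all certain beliefs in linear time, given sorted mappings and consecutively numbered values (Sect. 4).

## 2. THE RESOLUTION PROBLEM

The model, the algorithm and the theorem in this section are from [2].

DEFINITION 2.1 (TRUST NETWORK). *A trust network $(U,E,b_0)$ consists of a finite set $U$ of users, a finite set $E$ of directed edges with integer priorities, and a partial function $b_0$ from users to values, the* explicit beliefs. *An edge $z\to x$ means that $x$ trusts her* parent *$z$. One edge* outranks *another if both enter the same node and the first has strictly higher priority.*

Paths may have length zero, and a loop counts as a cycle.

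DEFINITION 2.2 (STABLE SOLUTION). *Let $b$ be a partial function that extends $b_0$. A* lineage *of $x$ is a path to $x$ from a node with an explicit belief, such that:*

(1) *every node on the path has the value $b(x)$, and*

(2) *no edge on the path is outranked by an edge from a node that has a different value.*

*We call $b$ a* stable solution *if every node with a value has a lineage, and a node has a value whenever one of its parents does.*

### 2.1 Problem Statement

DEFINITION 2.3 (POSSIBLE / CERTAIN BELIEF). *The set $\mathsf{poss}(x)$ consists of the values that $x$ takes in some stable solution. A value is* certain *for $x$ if $x$ takes it in all of them.*

The task is to compute these values for every user.

### 2.2 Rooted and Binary Networks

Call the nodes with explicit beliefs *roots*. A network is *rooted* if no edge enters a root and every node is reachable from a root.

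Any network can be made rooted in linear time. A stable solution is undefined exactly at the unreachable nodes, so these nodes block no lineage and can be dropped. Edges into roots can be dropped because a lineage may be started at its last root.

In a rooted network, stable solutions are total. Given a total function $b$, say that an edge $z\to x$ *agrees* if $b(z)=b(x)$. Call an edge *valid* if it agrees and so does every edge that outranks it. Definition 2.2 then reads:

> A total extension of $b_0$ is stable iff every node can be reached from a root along valid edges.

A *binary trust network* (BTN) is a rooted network in which at most two edges enter each node. An edge into $x$ is *preferred* if it outranks every other edge into $x$. In particular, a sole incoming edge is preferred, and two tied edges are not.

### 2.3 The Resolution Algorithm

Algorithm 1 assigns a set $P(x)$ to each node. We write SCC for strongly connected component.

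---

**Algorithm 1:** Resolution Algorithm [2]

**Input:** a BTN $(U,E,b_0)$
**Output:** a set $P(x)$ for each $x\in U$

**I.** Set $P(r)\leftarrow\{b_0(r)\}$ for each root $r$. The roots are *closed*, and all other nodes are *open*.

**M.** While some node is open:

- **S1.** If there is a preferred edge $y\to x$ with $y$ closed and $x$ open, set $P(x)\leftarrow P(y)$ and close $x$.
- **S2.** Otherwise, in the subgraph induced by the open nodes, choose an SCC $S$ that no edge enters from another SCC. For every $x\in S$, let $P(x)$ be the union of $P(z)$ over all closed nodes $z$ with an edge into $S$. Close all nodes of $S$.

---

THEOREM 2.4 (RESOLUTION ALGORITHM [2]). *On a BTN with $n$ nodes, Algorithm 1 takes $\mathcal O(n^2)$ time and, whatever choices it makes, returns $P(x)=\mathsf{poss}(x)$ for every node $x$.*

For the time bound, note that there are at most $n$ iterations and at most $2n$ edges. Each iteration finds its edge or its component in $\mathcal O(n)$ time, since SCCs can be computed in linear time [4]. Store the sets as bit vectors of length at most $n$. The whole run performs at most one union per edge and one copy per node, which also costs $\mathcal O(n^2)$. Correctness is proved next.

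## 3. RESOLUTION BY PRUNING

### 3.1 Two Lemmas

To *prune at* an edge is to delete all edges that it outranks.

LEMMA 3.1 (PRUNING). *In a rooted network, pruning at an edge that lies on no cycle gives a rooted network with the same stable solutions.*

PROOF. Let the edge be $f=(y\to x)$. No path to $y$ visits $x$, so no path to $y$ uses a deleted edge. A path from a root that does use a deleted edge can therefore be *repaired*: replace the part up to its last visit to $x$ by any path from a root to $y$, followed by $f$. Hence the new network is rooted.

Fix a total extension $b$ of $b_0$. A surviving edge is outranked by the same edges as before, so its validity is unchanged. Thus, if $b$ is stable in the new network, it is stable in the old one.

Conversely, let $b$ be stable in the old network, and suppose that a lineage uses a deleted edge. Then $f$ outranks a valid edge, so $f$ is valid too. Repairing the path with a lineage of $y$ gives a lineage in the new network. □

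Call a rooted network *pruned* if Lemma 3.1 can delete nothing more, that is, if every edge that outranks another edge lies on a cycle. Let

$$R(x)=\{\,b_0(r)\mid r\text{ is a root with a path to }x\,\}.$$

LEMMA 3.2 (SMALLEST VALUE). *In a pruned network, the function*

$$b(x)=\min R(x)$$

*is a stable solution for every linear order on the values. Consequently, $\mathsf{poss}(x)=R(x)$ for all $x$.*

PROOF. Since the network is rooted, $b$ is total and extends $b_0$. Along a path, $R$ can only grow, so $b$ can only decrease. Hence, *if the two ends of a path have the same value, all its edges agree.*

Applied to cycles, this shows that every edge that outranks another agrees. So every agreeing edge is valid. Applied to a path to $x$ from a root with value $b(x)$, it now shows that this path is a lineage. Thus $b$ is stable.

Any $v\in R(x)$ can be placed first in the order, so $R(x)\subseteq\mathsf{poss}(x)$. The reverse inclusion holds because every lineage starts at a root. □

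### 3.2 Correctness of the Algorithm

It remains to observe that Algorithm 1 implicitly prunes the network and computes $R$.

PROOF OF THEOREM 2.4. Each time S1 uses an edge $y\to x$, prune at that edge. This deletes only edges into the node being closed, so it does not affect the run. Let $N'$ be the final network.

*The stable solutions are preserved.* No surviving edge ever leads from an open node to a closed one. Indeed, roots have no incoming edges, S1 leaves $y\to x$ as the only edge into $x$, and S2 closes a set that no edge enters from the other open nodes. So the edge chosen by S1, which leads from a closed node to an open one, lies on no cycle, and Lemma 3.1 applies.

*$N'$ is pruned.* Suppose that $y\to x$ outranks another edge in $N'$. Then $x$ was closed by S2, as part of a set $S$. The edge is preferred because the network is binary. As S1 did not apply, $y$ was open, and hence $y\in S$. No edge within $S$ is ever deleted, so $y\to x$ lies on a cycle.

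*$P=R$ in $N'$.* This holds at the roots, and both steps preserve it. In S1, the only parent of $x$ is $y$, so $R(x)=R(y)$. In S2, the set $S$ is strongly connected and contains no root. So for $x\in S$, the set $R(x)$ is the union of $R(z)$ over the nodes $z\notin S$ with an edge into $S$, all of which are closed.

Lemma 3.2 now gives $P=\mathsf{poss}$. □

### 3.3 Discussion

The proof in [2, Appendix A] reasons about stable solutions in three inductions: the Forward Lemma, soundness, and completeness. Along the way, it must check that three extensions of partial solutions remain stable. Here soundness comes from one formula, and completeness is the fact that a lineage is a path from a root. What is left to verify about the algorithm concerns only edges and reachability.

Two ideas of the original proof remain visible. Giving a whole component one value is the "flooding" of [2], which the minimum carries out on all components at once. Our invariant on open and closed nodes corresponds to their invariant that the closed set is free.

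The formula also shows slightly more than the theorem needs. For each value $v$, a *single* stable solution gives $v$ to all users for whom $v$ is possible.

## 4. EXTENSION TO GENERAL NETWORKS

Neither lemma restricts the number of parents. The reduction to binary networks [2, Proposition 2.8 and Appendix B.3] is therefore not needed for the quadratic bound.

COROLLARY 4.1 (GENERAL NETWORKS). *For any trust network of size $s=|U|+|E|$, all possible and certain beliefs can be computed in $\mathcal O(s^2)$ time.*

PROOF. Make the network rooted. While some edge joins two different SCCs and outranks another edge, prune at it. Each round takes $\mathcal O(s)$ time and deletes at least one edge. Then compute $R$ by one search from each root. By Lemmas 3.1 and 3.2, $\mathsf{poss}=R$. Since stable solutions exist and are total, $v$ is certain for $x$ iff $R(x)=\{v\}$. □

The SCCs need not be recomputed, because a single depth-first search can do all the pruning. We prove the following in Appendix A.

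THEOREM 4.2 (ONE-PASS PRUNING). *Consider a rooted network of size $s$ whose explicit values are $1,\dots,k$, with the edges into each node listed by non-increasing priority. All certain beliefs can be computed in $\mathcal O(s)$ time, and all possible beliefs in $\mathcal O(ks)$ time. For a BTN, the possible beliefs can be listed in $\mathcal O\big(\sum_x|\mathsf{poss}(x)|\big)$ time.*

Algorithm 1 is quadratic in the worst case, and its authors doubted that a provably faster algorithm exists [2, Appendix B.5]. Theorem 4.2 gives one for certain beliefs, since its input format can be obtained by sorting in $\mathcal O(s\log s)$ time.

For possible beliefs, the output itself can be quadratic. Take a path $x_1\to\dots\to x_t$, give each $x_i$ its own root parent with a new value, and make all priorities equal. Then $|\mathsf{poss}(x_i)|=i$.

## 5. RELATED WORK

Prioritized trust in *collaborative data sharing* was studied by Taylor and Ives [6]. The stable solution semantics, Algorithm 1 and Theorem 2.4 are due to Gatterbauer and Suciu [2]. Theirs is the only earlier proof of the theorem that we know of.

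Graphs with ranked edges also arise in *liquid democracy*, where the closest result is by Tyrovolas, Constantinescu and Elkind [7, Theorems 9 and 11]. For two alternatives and optimal delegation trees, they characterize a voter's possible votes by reachability in a subgraph. They also show that one optimal tree gives a chosen alternative to all voters who can receive it. In the minimum-cost case, their subgraph comes from Fulkerson's algorithm [1]. Lemma 3.2 follows the same pattern for a different notion of solution. The "safe edges" of Kavitha et al. [3] resemble our pruning rule, in that they compare edges inside a set of nodes with edges entering it.

The only outside result that our proofs use is Tarjan's algorithm for *strongly connected components* [4, 5]. In Theorem 2.4, it is needed only for the running time.

## 6. CONCLUSIONS

For positive beliefs, resolving a trust network amounts to deleting redundant mappings and then computing reachability. One rerouting argument justifies the deletions, and one formula supplies the required stable solutions. This proves the theorem of Gatterbauer and Suciu and covers non-binary networks at no extra cost. We leave open whether their Skeptic paradigm for negative beliefs admits a similar treatment.

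# APPENDIX

## A. PROOF OF THE LINEAR BOUND

Tarjan's algorithm [4] is a linear-time depth-first search that may scan the arcs of each node in any order. It outputs each SCC as a whole, after the scans of all its nodes have ended. We use the following standard property (see [5, Lemmas 3.8 and 3.9] and their proofs).

> **(T)** When the search finishes with an arc from $x$ to $y$, including any recursive call on $y$, the node $y$ has been output iff $x$ and $y$ lie in different SCCs.

PROOF OF THEOREM 4.2. Run Tarjan's algorithm against the direction of the edges, scanning the edges into each node in the listed order. On finishing with an edge $y\to x$, prune at it if $y$ has been output. Pruning removes a suffix of the list of $x$, so the total time remains $\mathcal O(s)$.

Only unscanned edges are deleted. The run therefore coincides with an ordinary run on the reversal of the final network $N'$, and (T) holds for the SCCs of $N'$.

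*The stable solutions are preserved.* Consider the moment of pruning at $y\to x$. Every surviving edge into an output node has been scanned, so it belongs to $N'$. By (T), its tail has also been output, either earlier or in the same SCC. Thus no surviving path leads from a node that has not been output to one that has. Since $y$ has been output and $x$ has not, $y\to x$ lies on no cycle, and Lemma 3.1 applies.

*$N'$ is pruned.* By (T), we pruned at every edge of $N'$ that lies on no cycle of $N'$. Hence no such edge outranks another. Lemma 3.2 gives $\mathsf{poss}=R$, computed in $N'$.

*Certain beliefs.* For $v=1,\dots,k$ in turn, search forward from the roots with value $v$. Enter only unlabeled nodes, and label them $v$. After each search, no edge leaves the labeled set, so each node $x$ receives the label $\min R(x)$. These searches take $\mathcal O(s)$ time together. Repeating them in the opposite order gives $\max R(x)$. A value is certain for $x$ iff it equals both labels.

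*Possible beliefs.* Run one full search for each value $v$, starting from the roots with that value. This search visits a node $x$, or traverses an edge into $x$, only if $v\in R(x)$. With $d(x)$ the in-degree of $x$, the total cost is

$$\mathcal O\Big(\sum_x\big(1+d(x)\big)\,|\mathsf{poss}(x)|\Big).$$

This bound also covers the pruning, because no $\mathsf{poss}(x)$ is empty. It is $\mathcal O(ks)$ in general, and $\mathcal O\big(\sum_x|\mathsf{poss}(x)|\big)$ when $d(x)\le2$ for all $x$. □
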